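# A sup-norm Wilks theorem with exponentially many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exponential family with $p$ parameters and effective sample size $N$ per parameter. Minimizing the negative log-likelihood over all components but the $j$th gives a profile likelihood ratio, with signed root $r_j$. We study $r=(r_1,\dots,r_p)$ under a sup-norm smoothness condition, for $p$ as large as $e^{cN}$. Each $r_j$ has normal tails up to a relative error $O((1+z)/\sqrt N)$ that does not involve $p$. If the correlations are well conditioned, then $r$ obeys the central limit theorem over all rectangles whenever $\log p=o(N)$. At a fixed confidence level and for $p\ge N$, the error is of order $\sqrt{\log p/N}$, which is optimal. The same statement for the maximum likelihood estimator requires $\log^3p=o(N)$. Marginal posterior probabilities agree with the $r_j$ on the probit scale up to $O(N^{-1/2})$, so credible boxes have the same coverage. For the unpenalized Bradley–Terry–Luce model, we obtain asymptotically exact simultaneous confidence intervals on every expander of degree $N\gg\log p$.

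## 1 Introduction

Let $T\in\mathbb R^p$ be the sufficient statistic of an exponential family with cumulant function $f$ and true parameter $\upsilon^*$. The maximum likelihood estimator (MLE) solves a linearly perturbed convex problem:
$$\tilde\upsilon=\operatorname*{arginf}_\upsilon L(\upsilon),\qquad L(\upsilon)=f(\upsilon)-\langle T,\upsilon\rangle .$$
Put $F=\nabla^2f(\upsilon^*)$, $D^2=\operatorname{diag}F$ and $A=T-\mathbb ET$. For a diagonally dominant $F$, Spokoiny (2025) analyzed one component at a time, with the others as nuisance, and proved
$$\|D^{-1}\{F(\tilde\upsilon-\upsilon^*)-A\}\|_\infty\lesssim\tau\,\|D^{-1}A\|_\infty^2 .\tag{1.1}$$
Here $\tau$ bounds third derivatives, and typically $\tau\asymp N^{-1/2}$. The remainder is of order $\log p/\sqrt N$, so it is dominated by the leading term once $N\gg\log p$. This is far weaker than the usual critical dimension condition $N\gg p^2$.

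Does $N\gg\log p$ also suffice for distribution theory? Expansion (1.1) cannot decide this. A maximum of $p$ weakly dependent normal variables fluctuates on the scale $(\log p)^{-1/2}$, and the remainder is below that scale only if $N\gg\log^3p$. The Gaussian approximation of the MLE really does fail without this condition.

We show that the answer is positive if one uses the *value* of the marginal minimization problem in place of its solution. Define the profile and the likelihood root by
$$\ell_j(x)=\inf_{\upsilon:\ \upsilon_j=x}L(\upsilon),\qquad r_j(x)=\operatorname{sign}(\tilde\upsilon_j-x)\sqrt{2\ell_j(x)-2L(\tilde\upsilon)},\qquad r_j=r_j(\upsilon_j^*).$$
Three problems lead to these statistics.

**Setup 1: One component at a very small level.** Testing $p$ components calls for tail probabilities of order $1/p$. A useful approximation must have a small relative error, despite the $p-1$ nuisance parameters.

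**Setup 2: Sup-norm confidence sets.** The intervals $\{x:|r_j(x)|\le z_j\}$ form a box. Its coverage is the probability that $r$ belongs to a rectangle.

**Setup 3: Credible boxes.** A Bayesian integrates out the nuisance parameters and reports marginal quantiles. The question is whether this gives the same box, in a regime where the posterior need not be close to a Gaussian law.

**Prior works.** In fixed dimension, the accuracy of likelihood ratio approximations far in the tails is classical; see Woodroofe (1978), Barndorff-Nielsen (1986), Jensen (1995), and Zubkov and Serov (2013). So is the link between likelihood roots and the posterior (Bickel and Ghosh, 1990). General results in growing dimension allow $p$ to be at most a power of the sample size. For likelihood ratios, see Portnoy (1988), Andresen and Spokoiny (2014), Tang and Reid (2020), and Naumov et al. (2026). For posteriors, see Tang and Reid (2021) and Katsevich (2023).

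Simultaneous inference usually relies on the central limit theorem over rectangles of Chernozhukov et al. (2017). For sums of $N$ bounded vectors with a nondegenerate covariance, its error is $(\log^3p/N)^{1/2}$ up to a factor $\log N$ (Chernozhukov et al., 2023). The exponent 3 cannot be lowered (Fang and Koike, 2021). Bootstrap calibration of simultaneous $t$-tests reaches $\log p=o(N^{1/2})$ (Fan et al., 2007). Su (2027) shows that, for bounded data with unknown law and arbitrary correlations, this last condition is necessary even to match the Gaussian widths to first order. Going further therefore takes some structure.

For the Bradley–Terry–Luce (BTL) model, Gao et al. (2023) state componentwise normality on Erdős–Rényi graphs of degree $N\gg\log^{3/2}p$. Fan et al. (2022) calibrate simultaneous intervals by the multiplier bootstrap, assuming a polylogarithmic degree and polylogarithmically many games per edge. Yan et al. (2022) prove Wilks theorems for dense designs. Yang and Ma (2026) bound the entrywise error on general graphs.

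**Contribution.** In simplified form, the results are as follows.

**(1) Tails of one root.** If $N\ge C\log p$, then for $0\le z\le c\sqrt N$,
$$|\mathbb P(r_j>z)-\bar\Phi(z)|\le CN^{-1/2}e^{-z^2/2},\qquad\bar\Phi=1-\Phi .$$

**(2) Sup-norm Wilks theorem.** This is the main result. Let $Z$ be centered Gaussian, with covariance equal to the correlation matrix of $F^{-1}$, and let this matrix be well conditioned. For all rectangles $R$ whose Gaussian probability is bounded below,
$$|\mathbb P(r\in R)-\mathbb P(Z\in R)|\le C\sqrt{\log(pN)/N}.$$
The supremum over all rectangles tends to zero if $\log p=o(N)$. The range of dimensions is sharp, and so is the rate when $p\ge N$.

**(3) Marginal posteriors.** With probability at least $1-e^{-cN}$,
$$\max_j\big|\Phi^{-1}\{\Pi(\upsilon_j>\upsilon_j^*\mid T)\}-r_j\big|\le CN^{-1/2}.$$
Unlike (1.1), this expansion has no factor $\log p$ in the remainder.

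**(4) BTL model.** Its information matrix is only weakly diagonally dominant. Spokoiny (2025) restores strict dominance by a large ridge penalty, which changes the target. We use no penalty and obtain the coverage error $C\sqrt{\log p/N}$ for the true scores on every expander.

All results assume a correctly specified exponential family.

**Organization of the paper.** Section 2 studies one root, Section 3 the joint law, and Section 4 the posterior. Each section ends with its proofs. Appendix A treats the BTL model, and Appendix B states the published inequalities (B1)–(B6) that we use.

## 2 Marginal minimization and the likelihood root

Likelihood roots are invariant under affine reparametrization. We therefore assume
$$\upsilon^*=0,\qquad\mathbb ET=0,\qquad\operatorname{Var}T=I,\qquad f(\upsilon)=\log\mathbb Ee^{\langle T,\upsilon\rangle}.$$
Write $\mathbb P_\theta$ for the law with parameter $\theta$, so that $\mathbb P=\mathbb P_0$. For a unit vector $a$, define $\ell_a(x)$ and $r_a(x)$ as above, with the constraint $\langle a,\upsilon\rangle=x$. Put $r_a=r_a(0)$. If the MLE does not exist, define $r_a$ in any way with $r_{-a}=-r_a$. For a quadratic $f$, the root equals $\langle a,T\rangle$ and is exactly normal.

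### 2.1 Smoothness condition

Fix a symmetric set $\mathcal A$ of $M$ unit vectors spanning $\mathbb R^p$. The main example consists of the standardized components and their negatives. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^p$. Let $[u]$ denote the function $a\mapsto|\langle a,u\rangle|$ on $\mathcal A$. Define
$$\|u\|_\infty=\max_{a\in\mathcal A}[u](a),\qquad\|w\|_1=\min\Big\{\sum_a|c_a|:\ w=\sum_ac_aa\Big\}.$$
These norms are dual on $\mathbb R^p$, and the Euclidean norm $\|\cdot\|$ lies between them. A Markov kernel $\mu$ on $\mathcal A$ acts on functions by $(\mu g)(a)=\sum_b\mu(a,b)g(b)$.

$(\mathcal T^*_{\mathcal A})$ *For some $\tau\le1$, the function $f$ is finite at the real points of $\Omega=\{\upsilon\in\mathbb C^p:\|\upsilon\|_\infty<1/\tau\}$ and extends holomorphically to $\Omega$. There is a Markov kernel $\mu$ such that, for all $\upsilon\in\Omega$, $a\in\mathcal A$ and $u,w\in\mathbb C^p$,*
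$$|\nabla^3f(\upsilon)[a,u,w]|^2\le\tau^2\,(\mu[u]^2)(a)\,(\mu[w]^2)(a).$$

The dimension enters only through
$$\varepsilon=\tau\sqrt{\log(M/\tau)} .$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

The next result checks the condition in the original coordinates.

**Proposition 2.1.** *Let $B=D^{-1}FD^{-1}$. Assume the following.*

- *The maximal absolute row sum of $B^{-1}$ and the spectral norm of $B$ are at most $K$.*
- *On the complex box $\max_jD_j|\upsilon_j-\upsilon_j^*|<1/\tau_3$, the function $f$ is holomorphic and $|\partial_j\partial_k\partial_lf|\le D_jD_kD_l\,t_{jkl}$. The array $t$ is symmetric, and $\sum_{k,l}t_{jkl}\le\tau_3\le K^{-2}$ for every $j$.*

*Then $(\mathcal T^*_{\mathcal A})$ holds for the standardized components, with $M=2p$ and $\tau=K^2\tau_3$. The correlation matrix of $F^{-1}$ has spectrum in $[K^{-2},K]$.*

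**Remark 2.1.** The dominance condition of Spokoiny (2025) is $\rho_*=\max_j\sum_{k\ne j}|B_{jk}|<1$. It gives the first assumption with $K=2/(1-\rho_*)$. The second assumption is a stronger, entrywise and complex, form of his third-derivative condition.

For an example, take logistic or Poisson regression with bounded natural parameters and bounded design entries. Suppose that each row of the design has $O(1)$ nonzero entries, each column has $O(N)$, and $F_{jj}\gtrsim N$. Then $\tau_3\lesssim N^{-1/2}$. If $F$ is also banded and well conditioned, as in spline regression with a regular design, then $K=O(1)$ (Demko et al., 1984). With $n$ observations, $\varepsilon\to0$ then means $p\log p=o(n)$. For dense designs $\tau$ grows with $p$, so there is no conflict with the known polynomial barriers.

### 2.2 Gaussian tails

**Theorem 2.2.** *Assume $(\mathcal T^*_{\mathcal A})$ and $\varepsilon\le c$. For every $a\in\mathcal A$ and $0\le z\le c/\tau$,*
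$$|\mathbb P(r_a>z)-\bar\Phi(z)|\le C\tau e^{-z^2/2}.$$

**Remark 2.2.** Linearizing $r_a$ at $\mathbb ET$ costs $\tau z^2$ at level $z$. We linearize it at a point of the surface $\{r_a=z\}$ and move the law there by Cramér's tilt. The remainder is then $\tau$ times an average of squared coordinates, and an average does not grow with the dimension.

### 2.3 Likelihood root. Proofs

**Proof of Proposition 2.1.** Use the coordinates $u=D(\upsilon-\upsilon^*)$ and put $s_j^2=(B^{-1})_{jj}\in[1,K]$. The functional $\langle a_j,\cdot\rangle$ is $u\mapsto u_j/s_j$, and the direction $a_j$ is $B^{-1}e_j/s_j$. Let $\omega_k=\sum_{i,l}|(B^{-1})_{ij}|\,t_{ikl}$. By the Cauchy–Schwarz inequality,
$$|\nabla^3f[a_j,u,w]|^2\le\sum_k\omega_k|u_k|^2\sum_k\omega_k|w_k|^2,\qquad\sum_k\omega_ks_k^2\le K^2\tau_3 .$$
Take $\mu(\pm a_j,a_k)$ proportional to $\omega_ks_k^2$. The set $\Omega$ lies in the given box because $s_j/\tau\le1/\tau_3$. The correlation matrix has entries $(B^{-1})_{jk}/(s_js_k)$, which gives the last claim. ∎

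We now assume $(\mathcal T^*_{\mathcal A})$. The first lemma is a comparison argument of Dobrushin type. Put $\nu=\sum_{k\ge0}2^{-k-1}\mu^k$.

**Lemma 2.3.** *Let $G$ be a product of at most three matrices $\nabla^2f(\upsilon_i)^{\pm1}$, where $\tau\|\upsilon_i\|_\infty\le\delta\le1/10$. Then*
$$[(G-I)u]^2\le C\delta^2\,\nu[u]^2,\qquad[Gu]^2\le C\,\nu[u]^2 .$$
*For real $\upsilon_i$, the matrix $G-I$ has operator norm at most $C\delta$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Moreover, $\nabla^2f(\upsilon_i)-I$ has operator norm at most $\delta$ in both $\|\cdot\|_\infty$ and $\|\cdot\|$.*

*Proof.* Let $E_i=\nabla^2f(\upsilon_i)-I$. Integrating the third derivative along $[0,\upsilon_i]$ gives $[E_iu]^2\le\delta^2\mu[u]^2$. Hence a product $E$ of $k$ such matrices satisfies
$$[Eu]^2\le\delta^{2k}\mu^k[u]^2\le2(2\delta^2)^k\,\nu[u]^2 .$$
The Neumann expansion of $G-I$ contains at most $3^k$ products of length $k\ge1$. Summing gives the first bound. The second follows from $[u]^2\le2\nu[u]^2$. The transpose $G^\top$ has the same form as $G$, so duality gives the bound in $\|\cdot\|_1$. Finally, the spectral norm of a real symmetric matrix is at most any of its operator norms. ∎

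In particular, $f(sa)\le s^2$ for $\tau|s|\le1/10$. Chernoff's bound yields
$$\mathbb P(\|T\|_\infty>x)\le Me^{-x^2/4},\qquad0\le\tau x\le1/5.\tag{2.1}$$

Next, let $\theta,v$ be real, with $\tau\|\theta\|_\infty\le1/10$ and $\|v-a\|_1\le1/4$. Then $|\nabla^3f[v,v,v]|\le\tau\|v\|_1^3\le2\tau$ on $\Omega$. Under $\mathbb P_\theta$, the centered variable $\langle v,T-\nabla f(\theta)\rangle$ has variance $\sigma^2=\langle\nabla^2f(\theta)v,v\rangle\in[1/2,2]$. Its characteristic function is $\exp\{-\sigma^2\omega^2/2+O(\tau|\omega|^3)\}$ for $|\omega|\le c/\tau$. Esseen's smoothing inequality gives
$$\sup_x\big|\mathbb P_\theta(\langle v,T-\nabla f(\theta)\rangle\le x)-\Phi(x/\sigma)\big|\le C\tau.\tag{2.2}$$

Fix $a\in\mathcal A$ and define
$$\nu_1=(\nu+\nu\mu\nu)/2,\qquad Y(h)=\{(\nu_1[h]^4)(a)\}^{1/2}.$$
Then $\sqrt Y$ is a seminorm bounded by $\|\cdot\|_\infty$.

**Lemma 2.4.** *For real $y$ with $\tau\|y\|_\infty\le1/20$, the function $f-\langle y,\cdot\rangle$ has a unique minimizer $\Theta(y)$. The map $\Theta$ is smooth, $\|\Theta(y)\|_\infty\le2\|y\|_\infty$, and*
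$$|\langle a,(\Theta'(y)-I)h\rangle|\le C\tau\|y\|_\infty\sqrt{Y(h)},\qquad|\langle a,\Theta''(y)[h,h]\rangle|\le C\tau Y(h).\tag{2.3}$$

*Proof.* By Lemma 2.3, the map $\upsilon\mapsto y+\upsilon-\nabla f(\upsilon)$ is a contraction of $\{\|\upsilon\|_\infty\le2\|y\|_\infty\}$ into itself. Its fixed point is the unique global minimizer, since $f$ is convex and its Hessian $H$ at that point is positive definite. We have $\Theta'=H^{-1}$, which gives the first bound. Also
$$\Theta''[h,h]=-H^{-1}\nabla^3f[H^{-1}h,H^{-1}h,\cdot].$$
By Lemma 2.3 and Jensen's inequality,
$$[\Theta''[h,h]]^2\le C\tau^2\,\nu(\mu\nu[h]^2)^2\le C\tau^2\,\nu\mu\nu[h]^4.\qquad∎$$

Write $\mathsf r(y)$ for the value of $r_a$ when $T=y$.

**Lemma 2.5.** *Let $\tau\|y\|_\infty\le1/100$ and $g(s)=\langle a,\Theta(y+sa)\rangle$. Then $g'\in[1/2,2]$, and $g$ has a zero $s_0$ with $|s_0|\le2|g(0)|$. For $\tau|s|\le1/100$,*
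$$\mathsf r(y+sa)=\operatorname{sign}(s-s_0)\Big(2\int_{s_0}^sg\Big)^{1/2}.$$
*This function of $s$ increases with slope between $1/3$ and $3$.*

*Proof.* The bounds on $g'$ follow from Lemma 2.3. The zero exists because $|g(0)|\le2\|y\|_\infty$. The point $\Theta(y+s_0a)$ satisfies the constraint and the Lagrange condition, so it is the constrained minimizer for every $T=y+sa$. Hence $\mathsf r^2/2=f^*(y+sa)-f^*(y+s_0a)$, where $f^*$ is the convex conjugate and $\nabla f^*=\Theta$. This proves the formula. The slope equals $g/\mathsf r$, and its bounds follow from those on $g'$. ∎

Taking $y=0$ gives $\mathsf r(ta)=t(1+O(\tau|t|))$. For $|z|\le c/\tau$, let $t$ solve $\mathsf r(ta)=z$, and define
$$\theta=\Theta(ta),\qquad v=\frac tz\int_0^1\Theta'(sta)\,a\,ds,\qquad W=z+\langle v,T-ta\rangle,\tag{2.4}$$
with $t/z=1$ when $z=0$. Then $\theta=zv$, $t/z=1+O(\tau|z|)$ and $\|v-a\|_1\le C\tau|z|$. Since $f^*(ta)=z^2/2$,
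$$\frac{d\mathbb P_\theta}{d\mathbb P}=e^{zW-z^2/2},\qquad\mathbb E_\theta W=z.\tag{2.5}$$
For $z>0$, the half-space $\{W>z\}$ is thus a Neyman–Pearson region. The next result shows that the profile likelihood ratio test almost coincides with it.

**Proposition 2.6.** *If $\varepsilon\le c$ and $|z|\le c/\tau$, then*
$$\mathbb P\big(\{r_a>z\}\,\triangle\,\{W>z\}\big)\le C\tau e^{-z^2/2}.$$

*Proof.* Fix a small absolute $\delta>0$, and let $|z|\le\delta/(2\tau)$ and $\varepsilon^2\le\delta^2/8$. By (2.1), the event $\mathcal G=\{\tau\|T\|_\infty\le\delta\}$ fails with probability at most $\tau e^{-z^2/2}$. Put $\xi=T-ta$.

*Step 1.* We show that, on $\mathcal G$, the two events can differ only if
$$|W-z|\le C\tau Y(\xi).\tag{2.6}$$
Write $\xi=\xi_0+xa$ with $x=(W-z)/\langle v,a\rangle$, so that $\langle v,\xi_0\rangle=0$. Both $|x|$ and $\|\xi_0\|_\infty$ are at most $C\delta/\tau$. Let $Y_0=Y(\xi_0)$ and apply Lemma 2.5 with $y=\xi_0$. By (2.3),
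$$g(s)=\langle a,\Theta(sa)\rangle+\langle\Theta'(sa)a,\xi_0\rangle+O(\tau Y_0).$$
The middle term integrates over $[0,t]$ to $z\langle v,\xi_0\rangle=0$. Therefore
$$\int_0^tg=z^2/2+O(\tau|z|Y_0).\tag{2.7}$$
Also $|\langle a,\xi_0\rangle|=|\langle a-(z/t)v,\xi_0\rangle|\le C\tau|z|\sqrt{Y_0}$ by (2.3). Hence
$$0\le\int_{s_0}^0g\le2g(0)^2\le C(\tau|z|Y_0+\tau^2Y_0^2).$$
So $r_0=\mathsf r(\xi_0+ta)$ satisfies $|r_0^2-z^2|\le C(\tau|z|Y_0+\tau^2Y_0^2)$.

Let $C'$ be a large constant. If $|z|\le C'\tau Y_0$, the last bound gives $|r_0-z|\le C\tau Y_0$. Otherwise the integral (2.7) is positive. Since $g$ increases, $g(t)$ then has the sign of $t$, and so $r_0$ has the sign of $z$. Dividing by $|r_0+z|\ge|z|$ gives $|r_0-z|\le C\tau Y_0$ again.

By Lemma 2.5, $r_a-r_0$ has the sign of $x$ and modulus at least $|x|/3$. Thus the events can differ only if $|x|\le C\tau Y_0\le2C\tau\{Y(\xi)+x^2\}$. For small $\delta$ the last term is absorbed by the left side, and (2.6) follows.

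*Step 2.* On $\mathcal G$ we have $Y(\xi)\le4\delta^2/\tau^2$. For integers $1\le k\le4\delta^2/\tau^2+1$, let $B_k=\{|W-z|\le C\tau k\}$ and $s=\sqrt k/2$. The function
$$\chi(x)=\frac{\cosh x+\cos x}2=\sum_{n\ge0}\frac{x^{4n}}{(4n)!}$$
is convex in $x^4$, and $ce^{|x|}\le\chi(x)\le\cosh x$. Jensen's inequality gives
$$\mathbf 1\{Y(\xi)\ge k-1\}\le Ce^{-k/2}\sum_b\nu_1(a,b)\cosh(s\langle b,\xi\rangle).$$
Each exponential on the right is one more tilt. As $\nabla f(\theta)=ta$, the Hessian bound and (2.2) yield
$$\mathbb E_\theta\big[e^{\pm s\langle b,\xi\rangle};B_k\big]\le e^{s^2}\,\mathbb P_{\theta\pm sb}(B_k)\le Ce^{k/4}\tau k .$$
By (2.5), $d\mathbb P/d\mathbb P_\theta\le e^{-z^2/2+C\tau|z|k}\le e^{-z^2/2+k/8}$ on $B_k$. Split according to $k-1\le Y(\xi)<k$. The probability that $\mathcal G$ and (2.6) both hold is then at most $C\tau e^{-z^2/2}\sum_kke^{-k/8}$. ∎

**Proof of Theorem 2.2.** Let $\mathsf m(s)=\int_0^\infty e^{-sx}\,d\Phi(x)$. Then $\bar\Phi(z)=e^{-z^2/2}\mathsf m(z)$, and $|\mathsf m'(s)|\le C/(1+s^2)$ for $s\ge0$. The function $e^{-zx}\mathbf 1\{x>0\}$ has total variation at most 2. By (2.5) and (2.2),
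$$\mathbb P(W>z)=e^{-z^2/2}\,\mathbb E_\theta\big[e^{-z(W-z)};W>z\big]=e^{-z^2/2}\{\mathsf m(z\sigma)+O(\tau)\}.$$
Here $\sigma=1+O(\tau z)$, so $\mathsf m(z\sigma)=\mathsf m(z)+O(\tau)$. Proposition 2.6 completes the proof. ∎

## 3 Sup-norm Wilks theorem

### 3.1 Gaussian approximation over rectangles

Choose targets $a_1,\dots,a_m\in\mathcal A$. Put $r=(r_{a_1},\dots,r_{a_m})$ and $\Sigma=(\langle a_j,a_k\rangle)$, and let $Z\sim\mathcal N(0,\Sigma)$. A rectangle is a product of closed, possibly unbounded, intervals. In this section, constants may depend on the number $\Lambda$ below.

**Theorem 3.1.** *Assume the following.*

- *Condition $(\mathcal T^*_{\mathcal A})$ holds.*
- *The spectrum of $\Sigma$ lies in $[1/\Lambda,\Lambda]$.*

*Then every rectangle $R\subset\mathbb R^m$ satisfies*
$$|\mathbb P(r\in R)-\mathbb P(Z\in R)|\le C\,\varepsilon\;\mathbb P(Z\in R)^{-C}.\tag{3.1}$$
*Moreover,*
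$$\sup_R|\mathbb P(r\in R)-\mathbb P(Z\in R)|\le C\varepsilon^{c}.\tag{3.2}$$

With many targets, the resulting intervals need neither an estimate of $\Sigma$ nor resampling. Let $z_{\alpha,m}$ be Šidák's critical value, defined by $(2\Phi(z_{\alpha,m})-1)^m=1-\alpha$.

**Corollary 3.2.** *Under the same assumptions, the intervals $\{x:|r_{a_j}(x)|\le z_{\alpha,m}\}$ cover all $m$ targets with probability $1-\alpha+O(\varepsilon+m^{-c})$. The constants depend only on $\Lambda$ and $\alpha$.*

### 3.2 Sharpness

Let $X_1,\dots,X_p$ be independent Poisson variables with true mean $N$, parametrized by their log-means. In standardized form,
$$f(\upsilon)=N\sum_j\big(e^{\upsilon_j/\sqrt N}-1-\upsilon_j/\sqrt N\big).$$
Condition $(\mathcal T^*_{\mathcal A})$ holds with $\tau=2/\sqrt N$ and the identity kernel, and $\Sigma=I$.

**Proposition 3.3.** *In this model the following statements hold.*

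*(i) If $C\le N\le p\le e^{cN}$, there is a rectangle with $\mathbb P(Z\in R)\ge c$ and*
$$|\mathbb P(r\in R)-\mathbb P(Z\in R)|\ge c\sqrt{\log p/N}.$$

*(ii) Let $p\to\infty$, $\log p=o(N)$ and $z_{\alpha,p}^3/\sqrt N\to h\in[0,\infty]$. Then*
$$\mathbb P(\|\tilde\upsilon\|_\infty\le z_{\alpha,p})\to(1-\alpha)^{\cosh(h/3)},\qquad\mathbb P(\|T\|_\infty\le z_{\alpha,p})\to(1-\alpha)^{\cosh(h/6)}.$$

**Remark 3.1.** By (i), neither the rate in (3.1) nor the condition $\log p=o(N)$ can be improved. By (ii), in the whole range $\log p\ll N\ll\log^3p$, the Gaussian box around the MLE has coverage tending to zero. The likelihood box has coverage tending to $1-\alpha$ in that range. We do not know whether (3.2) holds with exponent 1.

### 3.3 Sup-norm Wilks theorem. Proofs

The proof replaces each face of the rectangle by a half-space from Proposition 2.6 and then applies inclusion–exclusion. The terms are compared by a local limit theorem with relative error, which lets us sum the errors under the Gaussian law.

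We may assume that $\varepsilon$ is small; then $\tau\le\varepsilon$. Write $Z_{\pm a_j}=\pm Z_j$, and describe $R$ by inequalities $Z_a\le z_a$ for $a$ in a set $J\subset\{\pm a_j\}$. Define
$$\kappa(a,b)=\min\{(\nu[b]^2)(a),(\nu[a]^2)(b)\}.$$
This function is symmetric. Since $\sum_j\langle a_j,u\rangle^2\le\Lambda\|u\|^2$ for real $u$,
$$\tfrac12\langle a,b\rangle^2\le\kappa(a,b)\le1,\qquad\sum_{b\in J}\kappa(a,b)\le2\Lambda.\tag{3.3}$$

The first lemma concerns only the Gaussian vector. Let
$$\mathcal E=\{a\in J:Z_a>z_a\},\qquad\Delta^*=1+\max_{a\in\mathcal E}(Z_a-z_a)^2+\max_{a,b\in\mathcal E,\ a\ne b}\sqrt{\kappa(a,b)}\,z_a^2,$$
where empty maxima are zero.

**Lemma 3.4.** *Let $\mathbb P(Z\in R)=e^{-\gamma}>0$. Then*
$$z_a\ge-\sqrt{2\gamma},\qquad\lambda:=\sum_{a\in J}\bar\Phi(z_a)\le\Lambda\gamma,\qquad\mathbb Es^{|\mathcal E|}\le e^{s^\Lambda\gamma}\quad(s\ge1).$$
*There is also $\beta=\beta(\Lambda)>0$ such that $\mathbb Ee^{2\beta\Delta^*}\le Ce^{C\gamma}$.*

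*Proof.* The first bound follows from $e^{-\gamma}\le\Phi(z_a)$. Write $R=\prod_jR_j$. Applying (B1) to the functions $\mathbf 1_{R_j}$ gives $e^{-\gamma}\le e^{-\lambda/\Lambda}$. Applying it to $\mathbf 1_{R_j}+s\mathbf 1_{R_j^c}$ gives $\mathbb Es^{|\mathcal E|}\le e^{s^\Lambda\lambda/\Lambda}$.

For the last claim, it suffices to prove
$$\mathbb P(\Delta^*>1+5y)\le C\lambda e^{-cy},\qquad y\ge2\gamma+1.$$
As $z_a\ge-\sqrt y$, we have $\bar\Phi(z_a+2\sqrt y)\le\bar\Phi(z_a)e^{-y/2}$. So the first maximum exceeds $4y$ with probability at most $\lambda e^{-y/2}$.

Suppose that the second maximum exceeds $y$. Then $\mathcal E$ contains distinct $a,b$ with
$$z_a\ge z_b,\qquad z_a>\sqrt y,\qquad\kappa(a,b)>z_a^{-4}.$$
Here $b\ne-a$ because $R$ is nonempty, and $\langle a,b\rangle\le1-1/\Lambda$. For such a pair,
$$\mathbb P(Z_a>z_a,\ Z_b>z_b)\le C\,\bar\Phi(z_b)\,e^{-cz_a^2}.$$
Indeed, if $z_b\le(1-\frac1{8\Lambda})z_a$, bound the left side by $\bar\Phi(z_a)$. Otherwise the tail of $Z_a+Z_b$ bounds it by $\exp\{-(1+\frac3{8\Lambda})z_a^2/2\}$, while $\bar\Phi(z_b)\ge\bar\Phi(z_a)$.

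By (3.3), a given $b$ has at most $2\Lambda(i+1)^4$ such partners $a$ with $i\le z_a<i+1$. The total probability is therefore at most
$$C\lambda\sum_{i\ge\lfloor\sqrt y\rfloor}(i+1)^4e^{-ci^2}\le C\lambda e^{-cy}.\qquad∎$$

Put $\bar z=2\sqrt{\log(M/\tau)}=2\varepsilon/\tau$. In the next two lemmas, assume $|z_a|\le\bar z$ for all $a\in J$. Let $t_a,v_a,W_a$ be given by (2.4) with $z=z_a$. Call $S\subset J$ *admissible* if it contains no pair $\pm a$. The Gram matrix $\Sigma_S$ of such a set has spectrum in $[1/\Lambda,\Lambda]$. Write
$$\psi(\zeta)=\log\mathbb Ee^{\langle\zeta,W_S\rangle},\qquad\psi_0(\zeta)=\tfrac12\langle\zeta,\Sigma_S\zeta\rangle,\qquad\zeta\in\mathbb C^S.$$

**Lemma 3.5.** *If $\delta=\tau(\bar z+\sum_a|\zeta_a|)\le c$, then*
$$|\psi(\zeta)-\psi_0(\zeta)|\le C\delta\Big(\sum_a|\zeta_a-z_a|^2+\sum_{a\ne b}\sqrt{\kappa(a,b)}\,|\zeta_a|^2\Big).$$

*Proof.* Let $\psi_a$ be the cumulant function of $W_a$. By (2.5), the difference $\psi_a(\zeta_a)-\zeta_a^2/2$ has a zero at $0$ and a double zero at $z_a$. If $z_a=0$, then $v_a=a$ and the zero is triple. The third derivative of this difference is at most $C\tau$ in modulus. The Hermite interpolation remainder gives
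$$|\psi_a(\zeta_a)-\zeta_a^2/2|\le C\tau|\zeta_a|\,|\zeta_a-z_a|^2 .$$

Now order $S$ and put $x_b=\sum_{a<b}\zeta_av_a$. Telescoping $f(\sum_a\zeta_av_a)$ gives
$$\psi(\zeta)-\sum_a\psi_a(\zeta_a)=\sum_{a<b}\zeta_a\zeta_b\int_0^1\!\!\int_0^1\big\langle\nabla^2f(sx_b+s'\zeta_bv_b)\,v_a,v_b\big\rangle\,ds\,ds'.$$
By (2.4), the integrand is $1+O(\delta)$ times an average of numbers $\langle a,Gb\rangle$, with $G$ as in Lemma 2.3. Apply that lemma to $G$ and to $G^\top$, and use (3.3). The integrand equals $\langle a,b\rangle+O(\delta\sqrt{\kappa(a,b)})$. The claim follows from $2|\zeta_a\zeta_b|\le|\zeta_a|^2+|\zeta_b|^2$. ∎

**Lemma 3.6.** *Let $S$ be admissible, of size $k\le n:=\lceil\log_2(1/\varepsilon)\rceil$. For $x\in[-6\bar z,6\bar z]^S$, put $\mathcal Q=\prod_a(x_a,x_a+1]$ and*
$$\Delta=1+\max_a(x_a-z_a)^2+\max_{a\ne b}\sqrt{\kappa(a,b)}\,z_a^2,$$
*with maxima over $S$. Then, with $\beta$ from Lemma 3.4,*
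$$|\mathbb P(W_S\in\mathcal Q)-\mathbb P(Z_S\in\mathcal Q)|\le\varepsilon\,C^ke^{\beta\Delta}\,\mathbb P(Z_S\in\mathcal Q).$$

*Proof.* Let $\eta=\Sigma_S^{-1}x$. Then $\sum_a|\eta_a|\le Ck\bar z$. From $\eta-z=\Sigma_S^{-1}\{x-z+(I-\Sigma_S)z\}$ and (3.3), we get $\|\eta-z\|^2\le Ck^3\Delta$.

Let $U=c_1/(k^5\tau)$ with a small $c_1=c_1(\Lambda)$. Note that $k^6\varepsilon\le n^6\varepsilon$ is small. For $\omega\in[-U,U]^S$, Lemma 3.5 gives
$$|\psi-\psi_0|(\eta+i\omega)\le C\Big(k\varepsilon+\tau\sum_a|\omega_a|\Big)\big(k^4\Delta+k\|\omega\|^2\big).$$
The right side is bounded by each of
$$\frac{\beta\Delta}2+\frac{\|\omega\|^2}{4\Lambda}\qquad\text{and}\qquad C\varepsilon k^5\Delta(1+\|\omega\|)^3 .$$
Also $\operatorname{Re}\psi_0(\eta+i\omega)\le\psi_0(\eta)-\|\omega\|^2/(2\Lambda)$. Use $|e^w-1|\le|w|e^{|w|}$ and integrate over $[-U,U]^S$. With both functions evaluated at $\eta+i\omega$,
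$$\int\big(|e^{\psi}|+|e^{\psi_0}|\big)\,d\omega\le C^ke^{\beta\Delta+\psi_0(\eta)},\qquad\int|e^{\psi}-e^{\psi_0}|\,d\omega\le\varepsilon\,C^ke^{\beta\Delta+\psi_0(\eta)}.\tag{3.4}$$

Let $u_a(w)=e^{-\eta_aw}\mathbf 1\{x_a<w\le x_a+1\}$ and $I_a=\int u_a$. Then
$$\mathbf 1_{\mathcal Q}(w)=e^{\langle\eta,w\rangle}\prod_au_a(w_a),\qquad\sup u_a\le C(1+|\eta_a|)I_a .$$
The superlevel sets of $u_a$ are intervals. Integrating (B2) over the levels gives functions $u_a^-\le u_a\le u_a^+$ with Fourier transforms supported in $[-U,U]$ and
$$\int(u_a^+-u_a^-)\le\frac{C\sup u_a}U\le Ck^6\varepsilon I_a\le I_a .$$
They satisfy
$$0\le\prod_au_a^+-\prod_au_a\le\sum_a(u_a^+-u_a^-)\prod_{b\ne a}u_b^+ .\tag{3.5}$$

Let $g$ be either $\prod_au_a^+$ or one of the summands on the right of (3.5). Fourier inversion gives
$$\mathbb E\big[e^{\langle\eta,W_S\rangle}g(W_S)\big]=(2\pi)^{-k}\int_{[-U,U]^S}\hat g(\omega)\,e^{\psi(\eta+i\omega)}\,d\omega,\qquad|\hat g|\le\int g .$$
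The same formula holds for $Z_S$ with $\psi_0$. Apply the second bound in (3.4) to $\prod_au_a^+$ and the first to the summands. We obtain
$$|\mathbb P(W_S\in\mathcal Q)-\mathbb P(Z_S\in\mathcal Q)|\le\varepsilon\,C^ke^{\beta\Delta}\,e^{\psi_0(\eta)}\prod_aI_a .$$

Finally, the density of $Z_S$ at $w$ equals $e^{\psi_0(\eta)-\langle\eta,w\rangle}$ times its density at $w-x$. The latter is at least $c^k$ for $w\in\mathcal Q$. Hence $\mathbb P(Z_S\in\mathcal Q)\ge c^ke^{\psi_0(\eta)}\prod_aI_a$. ∎

**Proof of Theorem 3.1.** We may assume $\gamma\le\log(1/\varepsilon)$, since (3.1) is trivial otherwise. Then all $z_a\ge-\bar z$. Delete from $J$ every $a$ with $z_a>\bar z$. By Theorem 2.2, both probabilities change by at most $CMe^{-\bar z^2/2}\le C\tau$, and $\gamma$ can only decrease.

Let $n_0=\lceil4\bar z\rceil$ and
$$\xi_j=\sum_{a\in J\cap\{\pm a_j\}}\mathbf 1\{z_a<W_a\le z_a+n_0\}\in\{0,1,2\}.$$
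Define $\xi_j^0$ in the same way from $Z$. By (2.1), $\|T\|_\infty\le\bar z$ with probability at least $1-\tau$, and then $W_a\le z_a+n_0$ for all $a$. Use Proposition 2.6 and the bound $e^{-z_a^2/2}\le C\bar z\,\bar\Phi(z_a)$ to get
$$\Big|\mathbb P(r\in R)-\mathbb E\prod_j(1-\xi_j)\Big|\le C\tau\Big(1+\sum_ae^{-z_a^2/2}\Big)\le C\varepsilon(1+\lambda).\tag{3.6}$$
The corresponding difference for $Z$ is at most $C\tau$.

Let $e_k$ be the elementary symmetric polynomials. Induction on $n$ gives
$$\prod_j(1-\xi_j)-\sum_{k<n}(-1)^ke_k(\xi)=(-1)^n\sum_{j_1<\dots<j_n}\xi_{j_1}\cdots\xi_{j_n}\prod_{j>j_n}(1-\xi_j).$$
The right side has modulus at most $e_n(\xi)$. The same holds for $\xi^0$, so
$$\Big|\mathbb E\prod_j(1-\xi_j)-\mathbb E\prod_j(1-\xi_j^0)\Big|\le\sum_{k=1}^n|\mathbb Ee_k(\xi)-\mathbb Ee_k(\xi^0)|+2\,\mathbb Ee_n(\xi^0).\tag{3.7}$$

Now $\mathbb Ee_k(\xi)$ is the sum of $\mathbb P(W_S\in\mathcal Q)$ over admissible $S$ of size $k$ and over the cubes with corners $x\in z_S+\{0,\dots,n_0-1\}^S$. If $Z_S$ lies in such a cube, then $S\subset\mathcal E$ and $\Delta\le\Delta^*$. By Lemma 3.6, the Cauchy–Schwarz inequality and Lemma 3.4, the sum in (3.7) is at most
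$$\varepsilon\,\mathbb E\Big[e^{\beta\Delta^*}\sum_{S\subset\mathcal E}C^{|S|}\Big]=\varepsilon\,\mathbb E\big[e^{\beta\Delta^*}(1+C)^{|\mathcal E|}\big]\le C\varepsilon e^{C\gamma}.$$
Also $\mathbb Ee_n(\xi^0)\le\mathbb E\binom{|\mathcal E|}n\le2^{-n}\,\mathbb E3^{|\mathcal E|}\le\varepsilon e^{C\gamma}$. Together with (3.6), this proves (3.1).

For (3.2), let $\pi_0=\varepsilon^{1/(C+1)}$ with $C$ from (3.1). If $\mathbb P(Z\in R)\ge\pi_0$, the error is at most $C\pi_0$. Otherwise enlarge $R$ to a rectangle of Gaussian probability $\pi_0$. Applying (3.1) to that rectangle shows that both probabilities for $R$ are at most $(C+1)\pi_0$. ∎

**Proof of Corollary 3.2.** Apply (B3) with $z=z_{\alpha,m}$, for which $e^{-z^2}=m^{-2+o(1)}$. Every row of $\Sigma$ has Euclidean norm at most $\Lambda$. So at most $Cm$ pairs have $|\Sigma_{jk}|>1/10$. Each contributes at most $Cm^{-1-c}$, since $|\Sigma_{jk}|\le1-1/\Lambda$. The other pairs contribute at most $Cm^{3/2}m^{-20/11+o(1)}$. Thus the cube has Gaussian probability $1-\alpha+O(m^{-c})$, and (3.1) applies. ∎

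**Proof of Proposition 3.3.** We have $r_j^2/2=X_j\log(X_j/N)-X_j+N$, $T_j=(X_j-N)/\sqrt N$ and $\tilde\upsilon_j=\sqrt N\log(X_j/N)$. All three statistics increase with $X_j$. For $|T_j|\le\sqrt N/2$, Taylor expansion gives
$$r_j=T_j-\frac{T_j^2}{6\sqrt N}+O\Big(\frac{|T_j|^3}N\Big)=\tilde\upsilon_j+\frac{\tilde\upsilon_j^2}{3\sqrt N}+O\Big(\frac{|\tilde\upsilon_j|^3}N\Big).\tag{3.8}$$

(i) Let $k$ be the least integer with $p\,\mathbb P(X_1\ge k)\le1/2$. By Theorem 2.2 and (3.8), $k-N\asymp\sqrt{N\log p}$ and $k\le2N$. Ratios of consecutive Poisson probabilities give
$$\mathbb P(X_1\ge k)\ge\tfrac13\mathbb P(X_1\ge k-1)\ge\frac1{6p},\qquad\mathbb P(X_1=k)\ge\Big(1-\frac N{k+1}\Big)\mathbb P(X_1\ge k).$$
Hence $\mathbb P(\max_jX_j=k)\ge c\sqrt{\log p/N}$. So $\max_jr_j$ has an atom of that size at some point $z$, and $p\bar\Phi(z)\le1$ by Theorem 2.2. The law of $\max_jZ_j$ is continuous. Therefore one of the rectangles $(-\infty,z]^p$ and $(-\infty,z']^p$, with $z'$ slightly below $z$, has the stated properties.

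(ii) Let $z=z_{\alpha,p}$. For finite $h$, Theorem 2.2 and (3.8) give
$$\mathbb P(\pm\tilde\upsilon_1>z)/\bar\Phi(z)\to e^{\mp h/3},\qquad\mathbb P(\pm T_1>z)/\bar\Phi(z)\to e^{\pm h/6}.$$
For $h=\infty$, one ratio in each pair tends to infinity. The claim follows by independence, since $2p\bar\Phi(z)\to-\log(1-\alpha)$. ∎

## 4 Marginal posteriors

Consider a prior density proportional to $e^{-V}$, and let $\Pi$ be the posterior. Define the posterior probits
$$q_a=\Phi^{-1}\{\Pi(\langle a,\upsilon\rangle>\langle a,\upsilon^*\rangle\mid T)\}.$$
The credible interval that leaves out mass $\bar\Phi(z)$ on each side covers the true value exactly when $|q_a|\le z$.

**Theorem 4.1.** *Assume the following.*

- *Condition $(\mathcal T^*_{\mathcal A})$ holds and $\varepsilon\le c$.*
- *The function $V$ is convex. On $\{\|\upsilon\|_\infty<1/\tau\}$ it is differentiable, with $\|\nabla V\|_\infty\le\tau$.*

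*Then, with probability at least $1-e^{-c/\tau^2}$, the posterior is proper and*
$$\max_{a\in\mathcal A}|q_a-r_a|\le C\tau .$$
*Consequently, Theorem 3.1 holds for $(q_{a_j})$, and Corollary 3.2 holds for equal-tailed credible intervals.*

**Remark 4.1.** The flat prior is allowed. In the regression models of Remark 2.1 with bounded coefficients, so are independent standard normal priors on the original coefficients, after multiplying $\tau$ by a constant.

**Proof of Theorem 4.1.** Let $\varrho=\delta/\tau$ with a small absolute $\delta$. Work on the event $\|T\|_\infty\le c\varrho$, which has the required probability by (2.1). By Brouwer's theorem, the map $\upsilon\mapsto\Theta(T-\nabla V(\upsilon))$ has a fixed point in $\{\|\upsilon\|_\infty\le\varrho\}$. It is a strict minimum of the convex function $L+V$, so the posterior is proper.

Fix $a$ and put $\tilde x=\langle a,\tilde\upsilon\rangle$. For $|x-\tilde x|\le\varrho/100$, the minimizer of $L$ on the slice $\langle a,\upsilon\rangle=x$ is $\upsilon_x=\Theta(T+sa)$, where $s=\ell_a'(x)$. By Lemmas 2.4 and 2.5,
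$$\|\upsilon_x\|_\infty\le\varrho/8,\qquad\ell_a''\in[1/2,2],\qquad|\ell_a'''|\le C\tau.\tag{4.1}$$
Put $H=\nabla^2f(\upsilon_x)$, $h=\upsilon-\upsilon_x$ and $\mathcal K=\{\|\upsilon\|_\infty\le\varrho/2\}$. Take a smooth cutoff $0\le\chi\le1$ that equals 1 on $\mathcal K$, vanishes outside $2\mathcal K$, and satisfies $|\partial_w\chi|\le C\|w\|_\infty/\varrho$.

*Step 1: the conditional posterior is centered near $\upsilon_x$.* For $\beta\ge1$, let $Q_\beta$ have density proportional to $e^{-\beta L-V}$ on the intersection of the slice with $2\mathcal K$. Write $E_\beta$ for its expectation, and put $d_\beta=\|E_\beta h\|_\infty$.

Suppose that $d_\beta\le\varrho/8$. By (B4),
$$Q_\beta(\mathcal K^c)\le Me^{-\varrho^2/64}\le\tau^2,\qquad\max_{b\in\mathcal A}E_\beta\langle b,h\rangle^2\le C(1+d_\beta^2).\tag{4.2}$$
For $\|w\|_1\le C$, Taylor's formula and $(\mathcal T^*_{\mathcal A})$ then give
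$$\partial_wL(\upsilon)=\ell_a'(x)\langle a,w\rangle+\langle Hw,h\rangle+\mathcal R_w,\qquad E_\beta|\mathcal R_w|\le C\tau(1+d_\beta^2).\tag{4.3}$$
Given $b\in\mathcal A$, take $w=H^{-1}(b-ta)$, with $t$ chosen so that $\langle a,w\rangle=0$. Lemma 2.3 gives $\|w\|_1\le C$, and $\langle Hw,h\rangle=\langle b,h\rangle$ on the slice. Integration by parts along the slice gives
$$E_\beta\big[\chi\,\partial_w(\beta L+V)\big]=E_\beta\,\partial_w\chi .$$
Since $|\partial_wV|\le C\tau$, this identity and (4.2)–(4.3) imply $d_\beta\le C\tau(1+d_\beta^2)$. For small $\delta$, it follows that $d_\beta\le2C\tau<\varrho/8$.

The function $d_\beta$ is continuous and tends to zero as $\beta\to\infty$. Therefore $d_1\le C\tau$, and (4.2)–(4.3) hold at $\beta=1$.

*Step 2: removing the restriction.* Let $Q$ be the unrestricted conditional posterior on the slice, and put $\alpha=Q(\mathcal K)$. By (B5) and (4.2),
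$$\tfrac12\alpha(1-\alpha)\le(1-\alpha)-(1-\alpha)^{3/2}\le Q(2\mathcal K\setminus\mathcal K)\le2\tau^2\alpha .$$
So $1-\alpha\le4\tau^2$. Let $\pi(x)$ and $\pi_\chi(x)$ be the integrals of $e^{-L-V}$ and $\chi e^{-L-V}$ over the slice. Then $\pi_\chi=\pi\,(1+O(\tau^2))$.

*Step 3: the marginal density.* Differentiate $\pi_\chi$ by translating the slice along $w=H^{-1}a/\langle a,H^{-1}a\rangle$. For this direction, $\langle a,w\rangle=1$ and $\langle Hw,h\rangle=0$. By (4.3),
$$(\log\pi_\chi)'(x)=\frac{E_1[\partial_w\chi-\chi\,\partial_w(L+V)]}{E_1\chi}=-\ell_a'(x)+O(\tau).$$
Put $y=r_a(x)$ and $y_0=\varrho/200$. Integrating and using (4.1), we find for $|y|\le y_0$ that
$$\pi(x)=\pi(\tilde x)\,e^{-y^2/2+O(\tau(1+|y|))},\qquad|dy/dx|=\sqrt{\ell_a''(\tilde x)}\;e^{O(\tau|y|)} .$$
By Prékopa's theorem, $\pi$ is log-concave. It has dropped by a factor of at least $e^{y_0^2/3}$ at both ends of this range, so the posterior mass outside the range is at most $Ce^{-y_0^2/3}$. Hence
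$$\Pi(\pm y>z\mid T)=\bar\Phi(z)\,e^{O(\tau(1+z))},\qquad0\le z\le y_0/2 .$$
Since $(-\log\bar\Phi)'(z)\ge c(1+|z|)$ for $z\ge-1$, this gives $\Phi^{-1}\{\Pi(y<z\mid T)\}=z+O(\tau)$ for $|z|\le y_0/2$.

We may take $z=r_a$, because $|r_a|\le C\|T\|_\infty\le y_0/2$. The event $\{y<r_a\}$ is $\{\langle a,\upsilon\rangle>0\}$, so $q_a=r_a+O(\tau)$.

For the last assertion, apply Theorem 3.1 to the rectangles obtained by moving every face by $\pm C\tau$. By (B3), these moves change the Gaussian probability by at most $C\varepsilon$. ∎

## References

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.* 8.

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73.

Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Ann. Statist.* 18.

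Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-K ranking. *Ann. Statist.* 47.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102.

Fan, J., Lou, Z., Wang, W. and Yu, M. (2022). Ranking inferences based on the top choice of multiway comparisons. arXiv:2211.11957.

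Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

Guédon, O. (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Jensen, J. L. (1995). *Saddlepoint Approximations.* Oxford University Press.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.

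Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Spokoiny, V. (2025). Convergence of alternating minimization and sup-norm accuracy bounds in perturbed optimization. arXiv:2505.02562.

Su, Z.-Y. (2027). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *J. R. Stat. Soc. B* 82.

Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

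Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. *Ann. Statist.* 6.

Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2022). Wilks' theorems in the β-model. arXiv:2211.10055.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.

## A Simultaneous intervals in the Bradley–Terry–Luce model

Consider a simple graph on $p$ players, with one game on each edge. The outcomes $Y_{jm}=1-Y_{mj}$ are independent across edges, and
$$\mathbb P(Y_{jm}=1)=\sigma(\upsilon_j^*-\upsilon_m^*),\qquad\sigma(x)=(1+e^{-x})^{-1}.$$
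The parameter space is $\{\sum_j\upsilon_j=0\}$, and $r_j$ is the root of the unpenalized profile likelihood ratio for $\upsilon_j$. This appendix uses the original coordinates and the ordinary sup-norm. The information matrix $F$ is the Laplacian with edge weights $\sigma'(\upsilon_j^*-\upsilon_m^*)$. Write $F^+$ for its pseudoinverse, and put $A_j=\sum_{m\sim j}(Y_{jm}-\mathbb EY_{jm})$.

**Theorem A.1.** *Let $N$ be the maximal degree. Assume the following.*

- *The second smallest eigenvalue of the graph Laplacian is at least $N/K$.*
- *Every edge satisfies $|\upsilon_j^*-\upsilon_m^*|\le K$.*

*There is $C=C(K,\alpha)$ such that, if $N\ge C\log p$, then*
$$\Big|\mathbb P\big(\max_j|r_j|\le z_{\alpha,p}\big)-(1-\alpha)\Big|\le C\sqrt{\frac{\log p}N}.$$
*Moreover, $\|\tilde\upsilon-\upsilon^*-F^+A\|_\infty\le C\log p/N$ with probability at least $1-1/p$.*

**Remark A.1.** An Erdős–Rényi graph with mean degree at least $C\log p$ satisfies the first assumption with high probability. The coverage is therefore asymptotically exact as soon as the degree exceeds the connectivity threshold by a diverging factor. The scores may be chosen after the graph is drawn. Comparing the intervals gives simultaneous confidence sets for all ranks.

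**Proof of Theorem A.1.** Constants depend on $K$ and $\alpha$. All degrees are at least $N/(2K)$, and $N<p$. The row sums of $NF^+$ need not be bounded, so Proposition 2.1 does not apply directly. We compare $r_j$ with the root $r_j^0$ in the one-parameter model where all other scores are known.

*Step 1: moments of the remainder.* The matrix $P=I-F/N$ is symmetric, stochastic and positive semidefinite. Its spectral gap is at least $c$, and its entries on edges are at least $c/N$. Let
$$\eta=F^+A,\qquad\Gamma(u)_j=\sum_mP_{jm}(u_j-u_m)^2,\qquad S_n=\sum_{t<n}P^t,\qquad|u|_s^s=\frac1p\sum_j|u_j|^s .$$
Products and inequalities between vectors are componentwise.

Suppose first that the MLE exists and that $\rho=\tilde\upsilon-\upsilon^*-\eta$ satisfies $\|\rho\|_\infty\le c_1$, for a small $c_1$. Put $q=(I-P)\rho$. Taylor expansion of the likelihood equations gives $|q|\le C\{\Gamma(\eta)+\Gamma(\rho)\}$. We absorb the second term as in the usual energy estimate for equations with a quadratic gradient term. The identity $\Gamma(\rho)=P(\rho^2)-\rho^2+2\rho q$ gives
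$$S_n\Gamma(\rho)\le P^n(\rho^2)+2c_1S_n|q| .$$
Hence $S_n|q|\le CS_n\Gamma(\eta)+CP^n(\rho^2)$.

Let $s\ge2$ and $n=\lceil Cs\rceil$. The operator $P^n-p^{-1}\mathbf 1\mathbf 1^\top$ has norm at most $e^{-cn}$ on $\ell_2$ and at most 2 on $\ell_\infty$. Since $\sum_j\rho_j=0$, the Riesz–Thorin theorem gives $|P^n\rho|_s\le|\rho|_s/4$. Also $|P^n(\rho^2)|_s\le c_1|\rho|_s$. From $\rho=P^n\rho+S_nq$ we conclude that
$$|\rho|_s\le C\,|S_n\Gamma(\eta)|_s.\tag{A.1}$$

Hoeffding's lemma gives $\mathbb Ee^{\langle u,\eta\rangle}\le e^{C\|u\|^2/N}$. We have $(S_n\Gamma(\eta))_j\le\sum_m\omega_m\eta_m^2$, where $\omega$ is row $j$ of $2S_n(I+P)$. These weights sum to $4n$. For $s\le N$, each is at most $C$, because $(P^t)_{jm}\le1/p+e^{-ct}$. By (B6),
$$\mathbb P\big\{(S_n\Gamma(\eta))_j>C(s+x)/N\big\}\le e^{-x},\qquad2\le s\le N.\tag{A.2}$$

Fix a sufficiently small $c_2$. Let $\mathcal G$ be the event that $\|\eta\|_\infty\le c_2$ and that $\|S_n\Gamma(\eta)\|_\infty\le c_2$ for $s=\log p$. Then $\mathbb P(\mathcal G^c)\le e^{-cN}$, and $\|A\|_\infty=\|F\eta\|_\infty\le c_2N$ on $\mathcal G$.

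On $\mathcal G$, (A.1) with $s=\log p$ improves $\|\rho\|_\infty\le c_1$ to $\|\rho\|_\infty\le Cc_2\le c_1/2$. The same is true when $A$ is replaced by $tA$ for $0\le t\le1$. Continuation from $t=0$ by the implicit function theorem shows that the MLE exists on $\mathcal G$ and satisfies (A.1).

Taking $s=\log p$ and $x=3\log p$ in (A.2) proves the second claim of the theorem. Further, (A.1) and (A.2) give $\mathbb E[|N\rho|_s^s;\mathcal G]\le(Cs)^s$ for $2\le s\le N$. This bound is trivial for $s>N$. Therefore
$$\frac1p\sum_j\mathbb E\big[e^{cN|\rho_j|};\mathcal G\big]\le C.\tag{A.3}$$

*Step 2: the effect of the nuisance scores.* Define
$$U_j(\upsilon)=\sup_{|x-\upsilon_j^*|\le1}\Big|\sum_{m\sim j}\{\sigma(x-\upsilon_m)-\sigma(x-\upsilon_m^*)\}\Big|\le N,\qquad\Xi_j(x)=\sum_{m\sim j}\sigma'(x-\upsilon_m^*)\,\eta_m .$$
On $\mathcal G$,
$$U_j(\tilde\upsilon)\le|\Xi_j(\upsilon_j^*)|+\int_{|x-\upsilon_j^*|\le1}|\Xi_j'(x)|\,dx+C\sum_{m\sim j}(\eta_m^2+|\rho_m|).$$
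Each $\Xi_j(x)$ and $\Xi_j'(x)$ is sub-Gaussian with a bounded parameter, and all degrees are of order $N$. Jensen's inequality and (A.3) give
$$\frac1p\sum_j\mathbb E\big[e^{cU_j(\tilde\upsilon)};\mathcal G\big]\le C.\tag{A.4}$$

*Step 3: stability.* Work on $\mathcal G$ and fix $j$. Replace $A$ by $A+b$, where
$$\sum_mb_m=0,\qquad\|b\|\le c_3N,\qquad|b_m|\le\mathbf 1\{m\sim j\}+N/p\quad(m\ne j).$$
The function $L$ is $cN$-strongly convex on $\{\|\upsilon-\upsilon^*\|_\infty\le1\}$. So, for a small $c_3$ not depending on $c_2$, the new solution $\upsilon'$ exists and $d=\upsilon'-\tilde\upsilon$ satisfies $\|d\|\le1/2$. Also $\bar Fd=b$, where $\bar F$ is a Laplacian with edge weights in $[c,1/4]$. For $d'=d-d_je_j$,
$$cN\big(\|d'\|^2-d_j^2/p\big)\le\langle d',\bar Fd'\rangle=\sum_{m\ne j}d_m(b_m-\bar F_{mj}d_j)\le C\sqrt N\,\|d'\| .$$
Thus $\|d'\|\le C/\sqrt N$, and
$$|U_j(\upsilon')-U_j(\tilde\upsilon)|\le\sum_{m\sim j}|d_m|\le C.\tag{A.5}$$

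We use (A.5) twice. First, replace the outcomes of player $j$ by their means, as in the leave-one-out method of Chen et al. (2019). Let $V_j$ be the value of $U_j$ at the resulting solution, with $V_j=N$ if there is none. Then $V_j$ is independent of the games of $j$. By (A.4), (A.5), $V_j\le N$ and the bound on $\mathbb P(\mathcal G^c)$,
$$\frac1p\sum_j\mathbb Ee^{cV_j}\le C.\tag{A.6}$$

Second, take $b=s(e_j-\mathbf 1/p)$ with $|s|\le c_3N$. Then $\upsilon'$ is the constrained minimizer at $x=\upsilon'_j$, with $\ell_j'(x)=s$ and $dx/ds\asymp1/N$. Its $j$th equation reads
$$(1-1/p)\,\ell_j'(x)=\sum_{m\sim j}\{\sigma(x-\upsilon_m')-Y_{jm}\}.$$
Let $\ell_j^0$ be the negative log-likelihood of the one-parameter model. By (A.5), $|\ell_j'-(\ell_j^0)'|\le V_j+C$ on an interval of fixed length around $\upsilon_j^*$. Both functions are $cN$-strongly convex there. For small $c_2$, the interval contains both minimizers.

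If $r_j>0$, then $\tilde\upsilon_j-\upsilon_j^*\le Cr_j/\sqrt N$. Integrating the difference of the derivatives gives
$$r_j^2\le(r_j^0)_+^2+C(1+V_j)\,r_j/\sqrt N .$$
So $(r_j)_+\le(r_j^0)_++C(1+V_j)/\sqrt N$. Exchanging the two functions and the two directions, we get on $\mathcal G$
$$|r_j-r_j^0|\le C(1+V_j)/\sqrt N.\tag{A.7}$$

*Step 4: coverage.* Let $z=z_{\alpha,p}$. Then $z\le C\sqrt{\log p}$, $p\bar\Phi(z)\le C$ and $pe^{-z^2/2}\le C\sqrt{\log p}$. Set $r_j^0=\pm\infty$ if player $j$ wins or loses every game, and let $E_j=\{|r_j^0|>z\}$.

The one-parameter model satisfies $(\mathcal T^*_{\mathcal A})$ with $M=2$ and $\tau=C/\sqrt N$. By Theorem 2.2, for $u\ge N^{-1/2}$,
$$\mathbb P(E_j)=2\bar\Phi(z)+O(N^{-1/2}e^{-z^2/2}),\qquad\mathbb P\big(\big||r_j^0|-z\big|\le u\big)\le Cu\,e^{-z^2/2+zu}.\tag{A.8}$$
Since $V_j$ is independent of $r_j^0$, (A.6)–(A.8) give
$$\sum_j\mathbb P\big(\mathcal G\cap(\{|r_j|>z\}\triangle E_j)\big)\le\frac{Ce^{-z^2/2}}{\sqrt N}\sum_j\mathbb E\big[(1+V_j)\,e^{Cz(1+V_j)/\sqrt N}\big]\le C\sqrt{\frac{\log p}N}.$$

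It remains to show that the $E_j$ are almost independent. Resample the games of player $j$. For $m\ne j$, this can change $E_m$ only if $m\sim j$ and the game $jm$ is pivotal for $E_m$. Being pivotal is independent of the games of $j$. By Lemma 2.5 it forces $\big||r_m^0|-z\big|\le C/\sqrt N$, so it has probability at most $Ce^{-z^2/2}/\sqrt N$. Consequently,
$$\Big|\mathbb P\Big(\bigcap_jE_j^c\Big)-\prod_j\mathbb P(E_j^c)\Big|\le\sum_j\Big|\operatorname{Cov}\Big(\mathbf 1_{E_j},\prod_{m<j}\mathbf 1_{E_m^c}\Big)\Big|\le\sum_j\mathbb P(E_j)\,\frac{Cp\,e^{-z^2/2}}{\sqrt N}\le C\sqrt{\frac{\log p}N}.$$
By (A.8), the product differs from $1-\alpha$ by at most the same order. ∎

## B Auxiliary inequalities

Below, $Z\sim\mathcal N(0,\Sigma)$ takes values in $\mathbb R^m$ and has unit variances.

**(B1)** (Chen et al., 2015.) If $\Sigma\le\Lambda I$ and $g_j\ge0$, then $\mathbb E\prod_jg_j(Z_j)\le\prod_j\{\mathbb Eg_j(Z_j)^\Lambda\}^{1/\Lambda}$.

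**(B2)** (Selberg; see Vaaler, 1985.) For a bounded interval $\mathcal I$ and $U>0$, there are continuous integrable functions $s^-\le\mathbf 1_{\mathcal I}\le s^+$ with $\int(s^+-s^-)\le C/U$. Their Fourier transforms are supported in $[-U,U]$, and they are bounded by an absolute constant.

**(B3)** (Normal comparison; Leadbetter et al., 1983, Chapter 11.) If $|\Sigma_{jk}|\le1-1/\Lambda$ for $j\ne k$, then for $z\ge0$,
$$\Big|\mathbb P\big(\max_j|Z_j|\le z\big)-(2\Phi(z)-1)^m\Big|\le C(\Lambda)\sum_{j<k}|\Sigma_{jk}|\,e^{-z^2/(1+|\Sigma_{jk}|)}.$$
For any $\Sigma$, moving every face of a rectangle by at most $s$ changes its probability by at most $Cs\sqrt{\log(2m)}$. This is Nazarov's inequality; see Chernozhukov et al. (2017).

**(B4)** (See Ledoux, 2001.) Let $X$ have density $e^{-G}$ on an affine subspace, where $G-\|\cdot\|^2/4$ is convex and may take the value $+\infty$. Then $\mathbb P(\langle b,X-\mathbb EX\rangle>x)\le e^{-x^2/4}$ for $\|b\|\le1$ and $x\ge0$.

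**(B5)** (Lovász and Simonovits, 1993; Guédon, 1999.) If $Q$ is a log-concave probability measure and $\mathcal K$ is a symmetric convex body, then $1-Q(2\mathcal K)\le(1-Q(\mathcal K))^{3/2}$.

**(B6)** (Hsu et al., 2012.) Suppose that $\mathbb Ee^{\langle u,\eta\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$, and let $\omega_m\ge0$. Then, for $x>0$,
$$\mathbb P\Big\{\sum_m\omega_m\eta_m^2>s^2\Big(2\sum_m\omega_m+3x\max_m\omega_m\Big)\Big\}\le e^{-x}.$$
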